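# Extremum Seeking at Flat Minima of Mixed Degree: The Optimal Local Decay Rate under Small Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an extremum seeking system can converge to a flat minimum whose degree depends on the direction. The cost function of $n\ge2$ variables is assumed to be asymptotic, in some $C^1$ coordinates, to a convex weighted homogeneous function with degrees $m_1\le\dots\le m_n$. This covers every isolated minimum of a convex analytic function. The controller is a deterministic time-varying feedback of the measured cost, which may be redesigned once per sampling period. It must tolerate small worst-case errors: relative errors in the sensor and the actuator, and an error in the clock. We prove that the optimal local decay rate is $\exp(-\Theta(t^{1/q}))$, where $q$ is the number of distinct values among $m_2,\dots,m_n$. Thus exponential decay is possible exactly when $m_2=m_n$. In that case, if the minimal value is known, it is achieved without a residual set by an explicit memoryless law with one sinusoid per coordinate. For $q\ge2$, the optimal rate is attained by a controller with memory.

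## I. Introduction

Consider the extremum seeking (ES) system

$$\dot x=\sum_{k=1}^{n_u}g_k(J(x))\,u_k(t),\tag{1}$$

where $x\in\mathbb R^n$, the $u_k$ are periodic dithers, and the cost $J$ is available only through measurements. The aim is to steer $x$ to a minimizer $x^*$ of $J$. Such systems are usually studied through their Lie bracket approximations. First-order brackets produce gradient-like flows [1], [2]. When $J$ has the same degree in all directions and its minimal value is known, vector fields that vanish at the minimum can give exact exponential convergence [3], [4]. Higher-order brackets give access to higher derivatives of $J$ [5], [6].

Grushkovskaya and Eisa [7] used such brackets to obtain practical exponential stability for scalar costs $J\sim|x-x^*|^m$. They left open the multivariable case and exponential convergence to $x^*$ itself. Their subsequent papers treat multivariable costs with a single degree [8] and some costs with different degrees in different coordinates [9]. A discrete-time version for a single degree is given in [10]. In [7]–[10], the exponential estimates hold only up to a residual set.

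**Motivation & contributions.** Mixed degrees are the typical situation in several variables. The simplest degenerate minimum is $x_1^2+\dots+x_{n-1}^2+x_n^4$. We ask which minima of mixed degree allow exact exponential convergence, and what the best rate is at the others. As is customary for exponential stability, we require the rate to survive small perturbations.

We answer both questions locally, for costs with a convex weighted homogeneous principal part (Assumption 1) and for the controllers and errors of Section II-B. Let $q$ be the number of distinct values among the degrees $m_2,\dots,m_n$. The smallest degree $m_1$ is not counted.

- If $q=1$ and the minimal value is known, an explicit system of the form (1) makes the cost decay exponentially to that value at any prescribed rate. A variant with a decaying gain needs only an upper bound on the degrees (Theorem 1).
- No controller in our class that keeps the state near $x^*$ guarantees a rate better than $\exp(-Ct^{1/q})$, however small the errors are (Theorem 2). The class contains all laws $\dot x=u(t,J(x))$, and hence designs of the form (1) with brackets of any order.
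- For sufficiently small errors, a controller with memory attains the rate $\exp(-ct^{1/q})$ (Theorem 3).

For the simplest degenerate minimum above, the optimal rate is therefore exponential if $n=2$, and $\exp(-\Theta(\sqrt t))$ if $n\ge3$.

Several ingredients come from earlier work. The law in Theorem 1 puts the logarithm of the cost into the phase of the dither, as in [3], [4]; see also [2]. Decaying amplitudes are used in [11]. Locking the cost to a ramp is the principle of sliding-mode ES [12], [13], and a related mechanism for planar vehicles appears in [14]. The new case of Theorem 1 is $m_1<m_2$, where averaging fails. The lower bound is an adversary argument in the sense of [15]. Theorem 3 nests a direct search [16] in the manner of the ravine method [17]. For a ravine method with exact gradients, a complexity bound quadratic in $\ln(1/\text{accuracy})$ was proved under fourth-order growth in [18].

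## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, $B_r(x^*)$ is the closed ball of radius $r$, and $e_1,\dots,e_n$ is the standard basis. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $n\ge2$, and the cost is measured from its minimal value, so that $J(x^*)=0$.

### B. Cost functions and controllers

**Assumption 1.** *There are numbers $2\le m_1\le\dots\le m_n$, a convex function $P\in C^2(\mathbb R^n)$, and a local $C^1$ diffeomorphism $\varphi$ with $\varphi(x^*)=0$, such that:*

- *A1.1) $P(\xi)>0$ for $\xi\ne0$, and $P(h^{1/m_1}\xi_1,\dots,h^{1/m_n}\xi_n)=hP(\xi)$ for all $h>0$;*
- *A1.2) $J(x)/P(\varphi(x))\to1$ as $x\to x^*$.*

The cost itself need not be convex. Two broad classes satisfy the assumption.

- Let $J$ be smooth and convex, and let it vanish to finite order along every line through $x^*$. By a theorem of Schulz [19], after a translation and a rotation $J=P+o(P)$, where $P$ is a convex polynomial satisfying A1.1). This includes all isolated minima of convex analytic functions.
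- Let $J$ be smooth, with a Hessian of rank $n-1$ at $x^*$ and with $J\ge c\|x-x^*\|^M$ for some $M$. By the splitting lemma, $J=\xi_1^2+\dots+\xi_{n-1}^2+\xi_n^m$ in suitable coordinates, with $m\ge4$ even.

We write $\xi=\varphi(x)$ and $A=D\varphi(x^*)$. Homogeneity gives

$$c\sum_i|\xi_i|^{m_i}\le P(\xi)\le C\sum_i|\xi_i|^{m_i},\qquad |\partial_iP|\le CP^{1-1/m_i}.\tag{2}$$

In particular, $P^{1/m_1}$ is Lipschitz on bounded sets.

Let $\mu_1<\dots<\mu_q$ be the distinct values among $m_2,\dots,m_n$. Let $E_j$ be the span of all $e_i$ with $m_i=\mu_j$, and let $\xi^j$ be the projection of $\xi$ onto $E_j$. If $m_1=m_2$, then $\dim E_1\ge2$. Otherwise $e_1$ belongs to none of the $E_j$.

A *controller with period $T$* is a deterministic rule that selects, at each time $iT$, a function $u^{(i)}:\mathbb R\times[0,\infty)\to\mathbb R^n$. The selection may depend on all readings $w(t)$, $t<iT$, of the cost. No regularity or boundedness is required. The controller is *memoryless* if all the $u^{(i)}$ are one fixed function $u$.

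An *$\eta$-solution* is an absolutely continuous path $x(t)$, together with cost readings $w(t)$ and clock readings $\tau(t)$, such that

$$e^{-\eta}J(x)\le w\le e^{\eta}J(x),\qquad|\tau-t|\le\eta,\qquad\|\dot x-u^{(i)}(\tau,w)\|\le\eta\|u^{(i)}(\tau,w)\|.\tag{3}$$

The first two conditions hold for all $t$, and the last for almost all $t\in[iT,(i+1)T)$.

Let $\beta$ be a nonincreasing function and $U$ a neighborhood of $x^*$. A controller *has rate $\beta$ on $U$ at error level $\eta$* if every $\eta$-solution starting in $U$ satisfies $\|x(t)-x^*\|\le\beta(t)$ on its whole interval of definition.

### C. Main idea

Put $m=m_n$, and consider the law

$$\dot x=\gamma J^{1/m}\,\Gamma(\omega t+k\ln J),\qquad\Gamma(\theta)=(\cos N_1\theta,\dots,\cos N_n\theta)^\top,\tag{4}$$

where $N_i=2^n+2^i-1$ and the right-hand side is zero at $J=0$. Expanding the cosines shows that (4) has the form (1), with continuous vector fields that vanish at the minimum.

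The formal Lie bracket system of (4) is $\dot{\bar x}=-\frac{\gamma^2k}{2\omega}J^{2/m-1}\nabla J$. For $J=P$ it converges exponentially near the origin, whatever the degrees are. However, the set $\{P\le h\}$ is a valley of length $h^{1/m}$ and width $h^{1/m_1}$. If $m_1<m$, the dither is much larger than this width, so the bracket system does not describe (4).

What happens instead is that the phase $\omega t+k\ln J$ locks at a value where $\Gamma$ is tangent to the wall of the valley, and the state slides along the wall. While the phase is locked, $J$ decays exponentially. One phase variable can compensate for one stiff direction, which is why $m_1$ does not affect the rate.

A second stiff direction cannot be handled this way. Every long step along the valley then pushes the state off the valley floor by an unknown amount. The slope of the floor stays hidden until this displacement is removed, which takes logarithmic time. Each further degree adds another logarithmic factor.

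## III. Main results

### A. Memoryless extremum seeking with exponential decay

**Theorem 1.** *Let Assumption 1 hold with $m_2=m_n=m$. There is a constant $K\ge1$, depending only on $J$, such that the following holds for every $\lambda>0$, with $\omega=2k\lambda$.*

*(i) Let $\gamma\ge K\lambda$ and $k\ge K\gamma/\lambda$. Then there is $\eta>0$ such that all $\eta$-solutions of (4) starting sufficiently close to $x^*$ satisfy*

$$J(x(t))\le2J(x(0))e^{-\lambda t},\qquad\|x(t)-x^*\|\le C\|x(0)-x^*\|^{m_1/m}e^{-\lambda t/m}.$$

*(ii) Replace the amplitude $\gamma J^{1/m}$ in (4) by $\gamma e^{-\mu t}$, where $0<\mu\le\lambda/m$. Let $k\ge K^2$, and let $\gamma$ be sufficiently small. Then there is $\eta>0$ such that all $\eta$-solutions starting sufficiently close to $x^*$ satisfy $\|x(t)-x^*\|\le Ce^{-\mu t}$.*

We need two lemmas. The first uses three properties of the frequencies: the $N_i$ are odd, the differences $N_j-N_i$ with $i<j$ are distinct, and $N_n<2N_1$.

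**Lemma 1.** *If $v,z\in\mathbb R^n$ are linearly independent, then there is a $\theta_0$ at which $v^\top\Gamma$ changes sign and $z^\top\Gamma(\theta_0)<0$.*

*Proof.* The function $v^\top\Gamma$ is nonzero and orthogonal to all trigonometric polynomials of degree less than $N_1$. By the Sturm–Hurwitz theorem, it has at least $2N_1$ sign changes per period.

Put $\hat v=\sum_jv_je^{\mathrm iN_j\theta}$, and define $\hat z$ in the same way. At a common zero of $v^\top\Gamma$ and $z^\top\Gamma$, both $\hat v$ and $\hat z$ are purely imaginary. Such a point is therefore a zero of

$$\operatorname{Im}(\hat v\,\overline{\hat z})=\sum_{i<j}(v_iz_j-v_jz_i)\sin\big((N_i-N_j)\theta\big).$$

This trigonometric polynomial is nonzero because the differences are distinct. Its degree is less than $N_1$, so it has fewer than $2N_1$ zeros per period. Hence $z^\top\Gamma\ne0$ at some sign change of $v^\top\Gamma$. Since $\Gamma(\theta+\pi)=-\Gamma(\theta)$, we can make this value negative. ∎

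**Lemma 2.** *Let $m_2=m_n=m$. There are $\epsilon>0$ and $K\ge1$, depending only on $P$ and $A$, with the following property. Let $R\ge K\lambda$, $k\ge KR/\lambda$ and $\omega=2k\lambda$. Suppose that on $[t_0,t]$ we have $0<P(\xi)\le1$ and*

$$\dot\xi=a\,(A\Gamma(\Phi)+d),\qquad\Phi=\omega t+k\ln P(\xi),\qquad\|d\|\le\epsilon,\tag{5}$$

*where the time-varying amplitude satisfies $R\le a/P^{1/m}\le2R$. Then $P(\xi(t))\le\frac32P(\xi(t_0))e^{-\lambda(t-t_0)}$.*

*Proof.* Call $[t_1,t_2]$ a *crossing* if $\Phi(t_1)\le\Phi\le\Phi(t_2)=\Phi(t_1)+4\pi$ on it. It suffices to prove that every crossing lasts longer than $\epsilon/R$. Indeed, this gives

$$\Phi(t)-\Phi(t_0)\le4\pi\big(1+R(t-t_0)/\epsilon\big).$$

After division by $k$, the claim follows if $K\ge4\pi/\epsilon$ and $e^{4\pi/K}\le3/2$.

Suppose that a crossing lasts at most $\epsilon/R$. Put $h=P(\xi(t_1))$ and

$$y=h^{-1/m_1}\xi_1,\qquad s=h^{-1/m}(\xi_2,\dots,\xi_n).$$

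On the crossing, $|\ln P(y,s)|\le(4\pi+2\epsilon)/K$, and

$$(\dot y/\Lambda,\ \dot s)=\tilde a\,(A\Gamma(\Phi)+d),\qquad R/2\le\tilde a\le4R,$$

where $\Lambda=h^{1/m-1/m_1}\ge1$. Thus $s$ varies by at most $C\epsilon$.

Let $Y$ be the range of $y$ on the crossing, and let $p=(p_y,p_s)=\nabla P(y(t_1),s(t_1))$. Given $\delta>0$, if $\epsilon$ is small and $K$ is large, then

$$\|\nabla P(\bar y,s(t))-p\|\le\delta\quad\text{for all }\bar y\in Y,\ t\in[t_1,t_2].\tag{6}$$

Otherwise, passing to a limit as $\epsilon\to0$ and $K\to\infty$ would give a segment on which $P=1$ and $\nabla P$ is not constant. This is impossible for a differentiable convex function, because a supporting affine function at one point of such a segment is supporting at all of its points. Also, $\|p\|\ge c$, since $\nabla P\neq0$ on $\{P=1\}$.

By Lemma 1 and compactness of the unit sphere, there is $c_1>0$ such that:

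- (a) for every unit vector $z$, there is a $\theta$ with $z^\top A\Gamma(\theta)\le-c_1$;
- (b) for every unit vector $z$ with $z_1=0$, there are $\theta_1<\theta_2<\theta_1+\pi$ such that $z^\top A\Gamma\le-c_1$ on $[\theta_1,\theta_2]$, while the first component of $A\Gamma$ has opposite signs and modulus at least $c_1$ at $\theta_1$ and $\theta_2$.

By periodicity, these phases can be placed in $(\Phi(t_1),\Phi(t_2))$. We take $\delta$ and $\epsilon$ small compared with $c_1$, and then $K$ large.

*Case 1: $|p_y|\ge\|p_s\|$.* Apply (a) to the direction of $(\Lambda p_y,p_s)$. The norm of this vector is at least $c\Lambda$. By (6), whenever $\Phi$ is close to $\theta$ we have $\frac d{dt}\ln P\le-cR\Lambda$, and hence $\dot\Phi\le k(2\lambda-cR)<0$. So $\Phi$ cannot pass $\theta$ upwards, which is a contradiction.

*Case 2: $|p_y|<\|p_s\|$.* Apply (b) to the direction of $(0,p_s)$. Let $t''$ be the first time at which $\Phi=\theta_2$, and let $t'<t''$ be the last earlier time at which $\Phi=\theta_1$. By (6) and (b), for each fixed $\bar y\in Y$ the function

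$$\Psi(t,\bar y)=\omega t+k\ln\big(hP(\bar y,s(t))\big)$$

is strictly decreasing on $[t',t'']$. Moreover, $\Phi(t)=\Psi(t,y(t))$.

If $y(t)=y(t')$ for some $t\in(t',t'']$, then $\Phi(t)<\theta_1$. If $y(t)=y(t'')$ for some $t\in[t',t'')$, then $\Phi(t)>\theta_2$. Both are excluded by the choice of $t'$ and $t''$. Therefore $y(t)-y(t')$ and $y(t'')-y(t)$ both have the sign of $y(t'')-y(t')$ throughout $(t',t'')$. But by (b), $\dot y$ has opposite signs just after $t'$ and just before $t''$. This is a contradiction. ∎

*Proof of Theorem 1.* Once the parameters are fixed, choose $\eta$ and a neighborhood of $x^*$ so small that every $\eta$-solution satisfies (5) while it is in this neighborhood and $\xi\neq0$. Here $a=\gamma P^{1/m}$ in (i), and $a=\gamma e^{-\mu t}$ in (ii). The term $d$ absorbs the errors in (3), the variation of $D\varphi$, and the deviation of $J/P$ from $1$.

For (i), apply Lemma 2 with $R=\gamma$. Its estimate keeps the solution in the neighborhood and, by (2), gives both inequalities. Since it applies from every initial time, a solution that reaches $x^*$ stays there.

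For (ii), put $R=K\lambda$, and let $P^{1/m}\le a/(2R)$ initially. Consider any interval on which $a/P^{1/m}\in[R,2R]$. By Lemma 2 and $\mu\le\lambda/m$, this ratio decreases by a factor of at most $(3/2)^{1/m}<2$ on the interval. Hence it never falls from $2R$ to $R$, and $P^{1/m}\le\gamma e^{-\mu t}/R$ for all $t$. For small $\gamma$, this keeps the solution in the neighborhood. The estimate follows from (2). ∎

**Remark 1.** Any fixed frequency $\omega$ is allowed, provided that $\lambda$ is small enough. Neither law uses $\varphi$ or $m_1$, apart from the requirement that the gains be large enough. The law in (ii) needs only an upper bound on $m$.

### B. A lower bound for all controllers

**Theorem 2.** *Let Assumption 1 hold, and let $\eta,T>0$. There are $r,C>0$, and for each neighborhood $U$ of $x^*$ a time $t_0$, with the following property. If a controller with period $T$ has rate $\beta\le r$ on $U$ at error level $\eta$, then*

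$$\beta(t)\ge\exp(-Ct^{1/q})\quad\text{for all }t\ge t_0.$$

*Proof.* We construct a family of solutions that produce the same readings and remain far enough apart. The small constants $\delta,b,\chi_1,\vartheta,\chi_2,\kappa,\nu,r$ are chosen in this order, independently of the controller.

**Step 1. Reduction.** Divide time into *rounds* of length $T/\lceil T/\eta\rceil$, and freeze the clock reading during each round. In a round, the command multiplied by $A$ is then a function $f(w)$, which is determined by the earlier readings. If $\delta\le1/10$ and $r$ are small, a path satisfying

$$\|\dot\xi-f(w)\|\le5\delta\|f(w)\|,\qquad|\ln w-\ln P(\xi)|\le5\delta\tag{7}$$

corresponds to an $\eta$-solution until it leaves $B_{2r}(x^*)$. Since $\beta\le r$, such a solution starting in $U$ never leaves $B_r(x^*)$. Thus all values of $P$ below are small.

By homogeneity, we can fix $b\in(0,1)$ such that, for $\xi\ne0$ and $D^j\in E_j$,

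$$\Big|\ln P\Big(\xi+\sum_jD^j\Big)-\ln P(\xi)\Big|\le\delta\quad\text{if }\ \|D^j\|\le3bP(\xi)^{1/\mu_j}\text{ for all }j.\tag{8}$$

Choose a finite generic set $\mathcal D$ of unit vectors with three properties:

- every unit vector is within $\delta$ of at least two members;
- every member has a nonzero first component;
- any two members have linearly independent projections onto the $(\xi_1,\xi_2)$-plane.

A *rounding* of a vector $v$ is $\|v\|$ times a member of $\mathcal D$ within $\delta$ of $v/\|v\|$. The zero vector may be assigned any member.

**Step 2. Descents and ascents.** We define two motions, each guided by a function $G$. Usually $G=P$. If $m_1=m_2$, we also use $G(\xi)=P_0(\xi):=P(\xi^1)$. In both cases $G$ is convex and $C^2$, the function $G^{1/m_1}$ is Lipschitz on bounded sets, $G\le CP$, and $|\xi_i|\le CG^{1/m_i}$ for $i=1,2$.

A *descent* from a point with $G=h_0>0$ uses the levels $h_l=e^{-l\delta}h_0$ and fixed roundings $v_l$ of $f(h_l)$. Its $l$-th *leg* starts on $\{G=h_l\}$ and has velocity $v_l$ and reading $h_l$. If it reaches $\{G=h_{l+1}\}$, the leg is *completed* and the next one begins. If $\nabla G\cdot v_l\ge0$ occurs earlier, possibly at once, the descent ends.

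The $l$-th leg has length at most $Ch_l^{1/m_1}$, because its direction has a nonzero first component. A completed leg has length at least $ch_l^{1/m_1}$, by the Lipschitz property. Hence any initial part of a descent satisfies

$$\text{length}\le Ch_0^{1/m_1},\qquad\text{length}\le C\cdot(\text{length of its first leg}).\tag{9}$$

An *ascent* starts where a descent ends, say at $G=g_0$, and lasts until the end of the round. Let $v'_0$ and $w'_0\in[g_0,e^\delta g_0]$ be the last velocity and reading of the descent. For $l\ge1$, put $w'_l=g_l=e^{l\delta}g_0$. Let $v'_l$ be a rounding of $f(g_l)$ that uses a different member of $\mathcal D$ than $v'_{l-1}$.

Let $V$ be piecewise linear, with $V(g_l)=v'_l$ and $V$ constant below $g_0$, and solve $\dot\xi=V(G(\xi))$. The function $\psi=\frac d{dt}G=\nabla G\cdot V$ is locally Lipschitz and initially nonnegative. By convexity, almost everywhere

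$$\dot\psi=V^\top\nabla^2G\,V+\nabla G\cdot\tfrac d{dt}V(G)\ge-L|\psi|,$$

where $L$ is locally bounded. Thus $\psi\ge0$, and $G$ is nondecreasing.

While $g_l\le G<g_{l+1}$, the displacement is $\alpha v'_l+\alpha'v'_{l+1}$, where $\alpha,\alpha'\ge0$ add up to the elapsed time. Its projection onto the $(\xi_1,\xi_2)$-plane has norm at most $Cg_l^{1/m_2}$. The choice of $\mathcal D$ therefore gives

$$\alpha\|v'_l\|+\alpha'\|v'_{l+1}\|\le Cg_l^{1/m_2}.\tag{10}$$

Now subdivide these time intervals finely. On each piece, use $v'_l$ and $v'_{l+1}$ one after the other, with readings $w'_l$ and $w'_{l+1}$, for durations equal to their total weights on that piece. The resulting zigzag has the same endpoint as the original path. For a fine subdivision, it changes $\ln G$ by at most $\delta$ at every time. The original path cannot escape from the neighborhood, since the zigzag of an initial part of it would then also escape.

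This zigzag is the ascent, and it counts as one leg. Summing (10) shows that the length traveled up to any moment of the ascent is at most $CG^{1/m_2}$.

In both motions, $|\ln w-\ln G|\le2\delta$. Moreover, for every leg of length $\ell$, including a leg that is cut short,

$$\ell\le CP^{1/\mu_j}\quad\text{for all }j\text{, on the second half of its length}.\tag{11}$$

**Step 3. Most descents are shallow.** Suppose that $m_1=m_2$. We claim that there is $\chi_1>0$ with the following property. For every $f$ and every $y\in E_1\setminus\{0\}$, there is $y'\in E_1$ with

$$P(y')=P(y),\qquad\|y'-y\|\le\tfrac b4P(y)^{1/m_1},$$

such that a descent guided by $P_0$ and starting with $\xi^1=y'$ stays in $\{P_0\ge\chi_1P(y)\}$.

On $E_1$, the function $\mathcal N=P^{1/m_1}$ is positively homogeneous of degree one and has convex sublevel sets, so it is convex. Equip its level surfaces with the measure $d\sigma=dS/\|\nabla\mathcal N\|$, where $dS$ is the surface measure. The total mass of $\{\mathcal N=\varrho\}$ is proportional to $\varrho^{\dim E_1-1}$.

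All descents from $\{\mathcal N=\mathcal N(y)\}$ use the same levels and velocities. A completed leg maps part of one level surface into the next, along lines parallel to a fixed vector $\bar v\in E_1$. This map is injective, because a line enters a convex set only once. It preserves $|\nabla\mathcal N\cdot\bar v|\,d\sigma$, which is $\|\bar v\|$ times the cross-sectional area of the beam of lines. By convexity, $|\nabla\mathcal N\cdot\bar v|$ does not increase along the leg. Therefore the map does not decrease $\sigma$.

It follows that the starting points whose descents complete $l$ legs have relative measure at most $e^{-l\delta(\dim E_1-1)/m_1}$. The admissible points $y'$ have relative measure at least a positive constant. Since $\dim E_1\ge2$, for a sufficiently large fixed $l$ some admissible $y'$ completes fewer than $l$ legs. The claim holds with $\chi_1=e^{-l\delta}$.

**Step 4. Indistinguishable solutions.** We construct readings $w(t)$, a reference path $\xi(t)$ that may jump, and radii $\rho_1,\dots,\rho_q>0$ with the following property:

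> **(I)** Every point $\xi(t)+\sum_jD^j$ with $D^j\in E_j$ and $\|D^j\|\le\rho_j$ is reached at time $t$ by a solution that starts in $U$ and has the readings $w$ on $[0,t)$.

At the beginning of every round we shall also have

$$\rho_j<bP(\xi)^{1/\mu_j}\quad\text{for all }j.\tag{12}$$

Initially, choose $\xi\ne0$ and the radii small enough for (I) and (12) to hold.

In each round, the reference path makes a descent and then an ascent, both guided by $P$. It is interrupted by the end of the round or by an alarm, as described below. The other solutions are translates of the reference path. By (8), they satisfy (7) as long as $\rho_j\le3bP^{1/\mu_j}$ for all $j$.

*Spreading.* At the end of every leg, of length $\ell$, replace each $\rho_j$ by $\max(\rho_j,\nu\ell)$. By (11), we can choose $\nu$ so that $2\sqrt q\,\nu\le\delta$ and

$$\nu\ell\le\kappa^2P^{1/\mu_j}\quad\text{on the second half of the leg}.\tag{13}$$

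This operation preserves (I). For each enlarged index $j$, start the leg with zero offset in $E_j$, and build up the desired offset uniformly over the second half of its length. The additional relative velocity error is at most $\delta$, and (8) still applies.

*Alarm.* An alarm occurs at the first moment of a descent at which $\rho_j=bP^{1/\mu_j}$ for some $j$. If there is no alarm in a round, then $P\ge e^{-\delta}g_0$ during the ascent and $P\ge g_0$ at its end. So (I) and (12) persist.

At an alarm, end the current leg, apply spreading, and put $h=P(\xi)$. Say that the index $j$ is *hit* if $\rho_j\ge\kappa h^{1/\mu_j}$. For every hit index, we move $\xi^j$ by at most $\rho_j/2$ and then replace $\rho_j$ by $\kappa^2\rho_j$. The new set in (I) lies inside the old one, so (I) is preserved. Afterwards $\rho_j\le\kappa h^{1/\mu_j}$ for all $j$.

The moves are as follows. For every hit index with $\mu_j>m_1$, move $\xi^j$ radially away from zero by $\rho_j/2$. In terms of the old radius, this gives

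$$\|\xi^j\|\ge\rho_j/2.\tag{14}$$

By (8), these moves change $\ln P$ by at most $\delta$. The round continues with a new descent and an ascent. There are two cases, defined with a constant $\vartheta\le b/2$.

*Case A: now $\|\xi^j\|\ge\vartheta h^{1/\mu_j}$ for some $j$ with $\mu_j>m_1$.* Make no further move, and use the guide $P$. By (9), the new descent has length at most $Ch^{1/m_1}$. For small $r$, this is less than $\vartheta h^{1/\mu_j}/2$. By (2), we obtain $P\ge c\vartheta^{\mu_j}h$ during the descent, and hence also during the ascent.

*Case B: otherwise.* By (14), no index with $\mu_j>m_1$ raised the alarm. Thus $m_1=m_2$, and $\rho_1=bh^{1/m_1}$ before the reduction. By (8), $|\ln P(\xi^1)-\ln h|\le2\delta$. Move $\xi^1$ to the point supplied by Step 3, which is within $\rho_1/2$ of it. Use the guide $P_0$ for the rest of the round. Then $P_0\ge\chi_1e^{-3\delta}h$ throughout. For $j\ge2$, the length estimates of Step 2 give

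$$\|\xi^j\|\le\vartheta h^{1/\mu_j}+Ch^{1/m_1}+CP_0^{1/m_1}\le bP_0^{1/\mu_j},$$

provided that $\vartheta$, and then $r$, are small enough. Hence $|\ln P-\ln P_0|\le\delta$, and (7) remains valid.

In both cases, $P\ge\chi_2h$ for the rest of the round, where $\chi_2\in(0,1)$ does not depend on $\kappa$ or $\nu$. During the new descent we also have $P\le2h$, so (13) keeps $\rho_j\le\kappa h^{1/\mu_j}$ there. Choose $\kappa<\min(1/2,\,b\chi_2^{1/m_1})$. Then there is no second alarm in the round, and (12) holds at its end.

The construction can therefore be continued indefinitely. Each round has finitely many legs and at most one alarm.

**Step 5. Counting the hits.** Consider the first $M$ rounds, and let $L>0$. Call a hit of $j$ *deep* if $\rho_j\le e^{-L}$ just before it. Let $n_j$ be the number of deep hits of $j$. Then $n_1\le M$.

A radius decreases only at a hit, and then by the factor $\kappa^2$. Consequently, if $\rho_j$ passes from a value at least $v$ to a value at most $v'$, where $v'<v\le e^{-L}$, the number of deep hits of $j$ in between is at least

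$$\frac{\ln(v/v')}{\ln\kappa^{-2}}-1.\tag{15}$$

Now let $j\ge2$, and consider two consecutive hits of $j$, the second of which is deep. Let $\rho$ and $h$ be the values of $\rho_j$ and $P$ just before the second hit. Then $\rho\ge\kappa h^{1/\mu_j}$, so at that moment

$$\|\xi^j\|\le C_1\rho/\kappa,\qquad\rho_{j-1}\le bh^{1/\mu_{j-1}}\le C\rho^{\mu_j/\mu_{j-1}},\tag{16}$$

where $C_1$ depends only on $P$.

We claim that some leg between the two hits has length at least $c\rho/M$. If spreading enlarged $\rho_j$ between them, then $\rho=\nu\ell$ for one of these legs, and the claim holds. Otherwise the radius before the first hit was $\rho/\kappa^2$, and (14) gave $\|\xi^j\|\ge\rho/(2\kappa^2)$ after that hit. The component $\xi^j$ does not jump between the two hits. By (16), the reference path therefore has length at least

$$\frac{\rho}{2\kappa^2}-\frac{C_1\rho}\kappa\ge\rho$$

between them, if $\kappa$ is small enough. This path consists of at most $3M$ descents and ascents, so the claim follows from (9).

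After that leg, spreading gives $\rho_{j-1}\ge c\rho/M$, where we may take $c\le1$. Combine this with (15), (16) and $\rho\le e^{-L}$. The number of deep hits of $j-1$ between the two hits of $j$ is at least

$$\frac{(\mu_j/\mu_{j-1}-1)L-\ln M-C}{\ln\kappa^{-2}}-1.$$

Hence there is a constant $c_2>0$ such that, for $M\ge2$ and $L\ge C\ln M$,

$$n_{j-1}\ge c_2L\,(n_j-1),\qquad j=2,\dots,q.\tag{17}$$

We may also assume that $c_2\le1/(2\ln\kappa^{-2})$.

Take $L=4M^{1/q}/c_2$, with $M$ so large that (17) applies and $e^{-L}\le\rho_q(0)$. Suppose that $\rho_q\le e^{-2L}$ after $M$ rounds. Then (15) gives $n_q\ge c_2L\ge4$, and (17) gives

$$n_1\ge(c_2L/2)^q=2^qM.$$

This contradicts $n_1\le M$. Thus $\rho_q>e^{-2L}$.

By (I), two solutions are at distance $2\rho_q$ in the $\xi$-coordinates at the end of round $M$. At that time, therefore, $\beta\ge c\exp(-8M^{1/q}/c_2)$. Since $\beta$ is nonincreasing, the theorem follows. ∎

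**Remark 2.** The function $\beta$ need not tend to zero, and the constants do not depend on the controller. So the theorem also applies to practical stability. Consider memoryless designs with dither period $\varepsilon$ and clock error $\eta\varepsilon$, whose solutions from a fixed $U$ stay in $B_r(x^*)$. Rescaling time by $\varepsilon$ shows that guaranteeing a small accuracy $\varrho$ takes at least $c\ln^q(1/\varrho)$ dither periods, whichever brackets are excited.

### C. Attaining the lower bound

**Theorem 3.** *Let Assumption 1 hold, and let $T>0$. There is $\eta>0$ such that, for every $r>0$, some controller with period $T$ has rate $re^{-ct^{1/q}}$, with $c>0$, on a neighborhood of $x^*$ at error level $\eta$. The controller uses the readings only by comparing them with one another.*

*Proof.* In each period, the controller commands a constant velocity. We call this a *step*, and the clock error does not affect it. The controller records the infimum of the readings during each step.

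Given $\eta'>0$, choose $\eta$ and a ball around $x^*$ so small that the following holds in this ball. We have $P/2\le w\le2P$, and the displacement of $\xi$ differs from $A$ times the commanded displacement by at most $\eta'$ times the commanded length. The number $\eta'$ is chosen after all other design constants.

For $0\le j\le q$, let $\xi^{\le j}$ be the projection of $\xi$ onto the span of $e_1,E_1,\dots,E_j$. Let $F_j=\sum|\xi_i|^{m_i}$, where the sum is over the remaining coordinates. Thus $F_q=0$. Fix $\bar m\ge m_n$.

We construct procedures $S_j(s)$, $0<s\le1/2$, with three properties:

- the commanded length is at most $C_js$;
- the number of steps is at most $C_j\ln^j(1/s)$;
- if $\|\xi^{\le j}\|\le s$ at the start, the least reading is at most $C_j(F+s^{\bar m})$, where $F$ is the maximum of $F_j$ along the path traversed.

The procedure $S_0(s)$ makes the steps $Bse_i$, $-2Bse_i$, $Bse_i$ for $i=1,\dots,n$, where $B\max_i|A_{1i}|\ge2$. If $|\xi_1|\le s$ initially and $\eta'$ is small, then $\xi_1$ vanishes somewhere along this path. At that point $P\le CF_0$, as required.

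Now let $j\ge1$ and $\epsilon\in(0,1)$. Choose a finite set $\mathcal G$ such that $A\mathcal G$ is an $\epsilon/2$-net of the unit ball. A *stage of size $\sigma$* first does the following for each $g\in\mathcal G$:

1. Make the step $\sigma g$.
2. Run $S_{j-1}(\epsilon\sigma)$.
3. Make one step that cancels the sum of the commands in items 1 and 2.

The stage ends with the step $\sigma g^*$, where $g^*$ is an element whose run of $S_{j-1}$ gave the least reading. The commanded length of the stage is at most a constant, depending on $\epsilon$, times $\sigma$. For small $\eta'$, the accumulated error is therefore at most $\epsilon\sigma/2$.

Suppose that $\|\xi^{\le j}\|\le\sigma$ at the start of the stage. In the rest of this argument, $C$ does not depend on $\epsilon$. One of the runs starts with $\|\xi^{\le j}\|\le\epsilon\sigma$. During that run, $\|\xi^{\le j}\|\le C\epsilon\sigma$, and hence $F_{j-1}\le F+C(\epsilon\sigma)^{\mu_j}$. By induction, the least reading among the runs is at most

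$$C\big(F+(\epsilon\sigma)^{\mu_j}\big).\tag{18}$$

If $F>(\epsilon\sigma)^{\mu_j}$, this reading is at most $2CF$, which is the required bound.

Otherwise, the run for $g^*$ visits a point with $P\le C(\epsilon\sigma)^{\mu_j}$. By (2), $\|\xi^{\le j}\|\le C\epsilon\sigma$ at that point. The same bound, with a larger $C$, holds at the start of that run and therefore at the end of the stage. Fix $\epsilon$ so that $C\epsilon\le1/2$. The stage then ends with $\|\xi^{\le j}\|\le\sigma/2$.

Let $S_j(s)$ consist of the stages of sizes $s,s/2,s/4,\dots$, up to and including the first size not exceeding $s^{\bar m}$. Either some stage gives a reading of at most $2CF$, or (18) applies to the last stage. This proves the third property. The commanded lengths form a geometric series. There are $O(\ln(1/s))$ stages, each with $O(\ln^{j-1}(1/s))$ steps. This completes the induction.

Finally, the controller runs the stages for $j=q$ with sizes $s2^{-l}$, $l=0,1,2,\dots$. Its total commanded length is at most $Cs$. So, for small $s$, solutions starting with $\|\xi\|\le s$ remain in the chosen ball. Since $F_q=0$, we have $\|\xi\|\le Cs2^{-l}$ during stage $l$. This stage ends by time $C'(l+1)^q$, where $C'$ depends on $s$ and $T$. Hence $\|x(t)-x^*\|\le Cse^{-ct^{1/q}}$, and it remains to choose $s\le r/C$. ∎

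Theorems 1–3 give the following characterization.

**Corollary 1.** *Under Assumption 1, the following statements are equivalent.*

1. *$m_2=m_n$.*
2. *For some $\eta>0$, some memoryless periodic law of the form (1) gives $J(x(t))\le CJ(x(0))e^{-ct}$ for all $\eta$-solutions starting near $x^*$.*
3. *For some $\eta,T>0$ and every $r>0$, some controller with period $T$ has a rate of the form $re^{-ct}$ on a neighborhood of $x^*$ at error level $\eta$.*

*Proof.* Theorem 1(i) shows that 1 implies 2. By (2), statement 2 implies 3 after shrinking the neighborhood. By Theorem 2, statement 3 implies $q=1$, which is statement 1. ∎

## IV. Examples

The following optimal local rates, under the errors (3), are consequences of Theorems 2 and 3. No simulations are used.

| Cost function | Degrees | Optimal rate |
|---|---|---|
| $(x_2-x_1^2)^2+x_1^m$, $m\ge4$ even | $2,m$ | $\exp(-\Theta(t))$ |
| $(x_1^2+x_2^2)^2/4!+x_3^2/2$ | $2,4,4$ | $\exp(-\Theta(t))$ |
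| $x_1^2+x_2^2+x_3^4$ | $2,2,4$ | $\exp(-\Theta(\sqrt t))$ |
| $x_1^2+x_2^4+\dots+x_n^{2n}$ | $2,4,\dots,2n$ | $\exp(-\Theta(t^{1/(n-1)}))$ |

The first cost has a curved valley and is not convex. With parameters as in Theorem 1(i), it is minimized exponentially by

$$\dot x_1=\gamma J^{1/m}\cos\big(5(\omega t+k\ln J)\big),\qquad\dot x_2=\gamma J^{1/m}\cos\big(7(\omega t+k\ln J)\big).$$

The second cost is the multivariable example simulated in [9]. For it, the law (4) with $m=4$ and frequencies $9\omega,11\omega,15\omega$ converges exponentially to the minimizer itself.

The third cost has the same smallest and largest degrees as the second. Nevertheless, no controller in our class achieves exponential convergence for it at any positive error level. The last example shows that every value of $q$ from $1$ to $n-1$ occurs.

## V. Conclusions & Future Work

For minima with a convex weighted homogeneous principal part, we have found the optimal local decay rate of extremum seeking under small sensor, actuator and clock errors. Exponential convergence is possible precisely when at most one direction is stiffer than the flattest ones. It is then achieved by a memoryless sinusoidal law. In all other cases the optimal rate is a stretched exponential, and neither higher-order Lie brackets nor periodically updated memory can improve its exponent.

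The results have several limits. The errors are essential to the proof of Theorem 2, which makes no claim about the error-free model. That theorem also does not cover randomized controllers or controllers with continuously updated internal states. Theorem 1 requires the minimal value and does not treat measurement delays. It remains open whether a memoryless time-varying law can attain the optimal rate when $q\ge2$, and which invariant replaces $q$ for analytic minima that do not satisfy Assumption 1.

## References

[1] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, pp. 1538–1552, 2013.

[2] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Systems & Control Letters*, vol. 63, pp. 25–31, 2014.

[3] R. Suttner and S. Dashkovskiy, "Exponential stability for extremum seeking control systems," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

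[4] V. Grushkovskaya, A. Zuyev, and C. Ebenbauer, "On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties," *Automatica*, vol. 94, pp. 151–160, 2018.

[5] C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer, "Newton-based extremum seeking: A second-order Lie bracket approximation approach," *Automatica*, vol. 105, pp. 356–367, 2019.

[6] S. Pokhrel and S. A. Eisa, "Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking," arXiv:2310.07092.

[7] V. Grushkovskaya and S. A. Eisa, "Extremum seeking with high-order Lie bracket approximations: Achieving exponential decay rate," arXiv:2504.01136.

[8] V. Grushkovskaya and S. A. Eisa, "Extremum seeking with exponential convergence via high-order Lie bracket approximations," arXiv:2605.23029.

[9] V. Grushkovskaya and S. A. Eisa, "Combining exponential and polynomial convergence rates for accelerated extremum seeking: A high-order Lie bracket approach," arXiv:2610.27239.

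[10] H. Abdelfattah, V. Grushkovskaya, and S. A. Eisa, "A non-commutative map approach to zeroth-order optimization with exponential convergence for higher-order nonquadratic objectives," arXiv:2612.44027.

[11] C. T. Yilmaz, M. Diagne, and M. Krstic, "Exponential and prescribed-time extremum seeking with unbiased convergence," *Automatica*, vol. 179, 112392, 2025.

[12] S. K. Korovin and V. I. Utkin, "Using sliding modes in static optimization and nonlinear programming," *Automatica*, vol. 10, pp. 525–532, 1974.

[13] S. Drakunov, Ü. Özgüner, P. Dix, and B. Ashrafi, "ABS control using optimum search via sliding modes," *IEEE Trans. Control Systems Technology*, vol. 3, pp. 79–85, 1995.

[14] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Navigation of a unicycle-like mobile robot for environmental extremum seeking," *Automatica*, vol. 47, pp. 85–91, 2011.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

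[16] T. G. Kolda, R. M. Lewis, and V. Torczon, "Optimization by direct search: New perspectives on some classical and modern methods," *SIAM Review*, vol. 45, pp. 385–482, 2003.

[17] I. M. Gelfand and M. L. Tsetlin, "The principle of nonlocal search in automatic optimization systems," *Soviet Physics Doklady*, vol. 6, pp. 192–194, 1961.

[18] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791.

[19] H. Schulz, "Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms," *Indiana Univ. Math. J.*, vol. 40, pp. 1267–1275, 1991.
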